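# On the Limits of Chaining for Point Processes Indexed by Vapnik–Chervonenkis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best uniform bound over a Vapnik–Chervonenkis (VC) class that follows from exponential inequalities for single deterministic integrands. Suppose that a point process has expected size $n$ and that its integrals obey the Poisson Chernoff bounds, with exponents divided by a fixed $p>1$. Over classes of at most $M$ sets with VC dimension at most $d$, the worst expected maximal deviation from the mean is of order
$$\sqrt n+\min\Big\{n,\ \frac{\log\log M}{\log^{(d+1)}M}\Big\},$$
where $\log^{(k)}$ is the $k$-fold logarithm and the constants depend on $d$ and $p$. Thus the $\gamma_1$ term of the generic chaining bound, which is of order $\log M$, can be reduced exactly this far under these inequalities. For $d\ge2$ it cannot be removed. As applications, we construct stationary ergodic sequences satisfying the same inequalities for which a VC empirical process, and a maximum likelihood estimator of the marginal density, converge arbitrarily slowly.

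*Keywords:* Bernstein inequality, generic chaining, multivariate point process, VC dimension, secret sharing.

## 1. Introduction

Uniform deviation bounds are often proved in two stages: an exponential inequality for one function, followed by chaining. See van der Vaart and Wellner [17] and Talagrand [15]. In the Gaussian case this loses only a constant. By Talagrand's comparison theorem, subgaussian increments suffice to bound the expected supremum by that of the corresponding Gaussian process; see also van Handel [18]. The purpose of this paper is to compute what is lost for point processes indexed by VC classes.

Let $\mu=\sum_k\varepsilon_{(T_k,Y_k)}$ be a multivariate point process with marks in $E$. Fix a time $T$ and put
$$N(\cdot)=\mu([0,T]\times\cdot),\qquad \lambda=\mathsf EN,\qquad n=\lambda(E).$$
We write $N(u)$ for $\int u\,dN$. For a Poisson process or an i.i.d. sample, $X^\psi=(N-\lambda)(\psi)$ is the compensated stochastic integral of $\psi$.

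Building on van de Geer [16], Wang, Lin and Su [19] obtained a Bernstein inequality for compensated integrals under a one-sided moment condition. They combined it with generic chaining to get a bound of the form
$$\mathsf E\sup_{\psi\in\Psi}X^\psi\le C\big(\gamma_2(\Psi,d_2)+\gamma_1(\Psi,d_1)\big),\tag{1.1}$$
and applied this to maximum likelihood estimation without bracketing. In our setting (1.1) is valid when $d_2$ is the $L^2(\lambda)$ distance and $d_1$ is the uniform distance [15, 6]. Recall that the VC dimension of a class is the largest size of a set which it shatters, that is, from which it cuts out every subset. For the indicators of $M$ sets with VC dimension $d$, (1.1) gives
$$C\big(\sqrt{dn}+\log M\big).\tag{1.2}$$

The preprint [19] takes for $d_1$ a distance of $L^1$ type, which would remove $M$ from (1.2). This is not possible for all classes. For $n$ uniform observations on $m$ points and the class of all $n$-point sets, both functionals then tend to $0$ as $m\to\infty$, while the supremum tends to $n$. For VC classes and independent observations a bound free of $M$ does hold, but its classical proof uses symmetrization [17]. We ask whether the exponential inequalities alone can give it.

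To allow all the usual inequalities at once, we assume that for some $p\ge1$
$$\mathsf Ee^{N(u)}\le\exp\Big(\frac1p\lambda(e^{pu}-1)\Big)\quad\text{for all bounded }u:E\to\mathbb R.\tag{1.3}$$
Poisson processes and i.i.d. samples satisfy (1.3) with $p=1$. In general, (1.3) gives every Poisson Chernoff bound with its exponent divided by $p$. For example, if $\lambda(u^2)\le y^2$ and $\lambda(u_+^m)\le\frac{m!}2K^{m-2}y^2$ for $m\ge3$, then
$$\mathsf P\big((N-\lambda)(u)\ge x\big)\le\exp\Big(-\frac{x^2}{2p(y^2+Kx)}\Big),\qquad x>0.$$
A chaining argument is affected by $p$ only through its constants.

Known methods already improve (1.2) under (1.3). Wellner [20] developed maximal inequalities for Bennett tails, and chaining with moments, as in Mendelson [12], replaces $\log M$ by $d\log\log M$ after a routine calculation. The reach of union bounds for general classes is studied in [15, Chapter 13], by Park and Pham [13], and by Hu and Wang [11]. We know of no earlier result deciding whether any dependence on $M$ is necessary for VC classes under (1.3).

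Put $L_0(x)=x$ and $L_{k+1}(x)=\max\{1,\log L_k(x)\}$. For integers $n,d\ge1$ and $M\ge2$, let
$$R_p(n,M,d)=\sup\ \mathsf E\max_{A\in\mathcal C}|N(A)-\lambda(A)|.$$
The supremum is over all mark spaces, all point processes satisfying (1.3) with $\lambda(E)=n$, and all classes $\mathcal C$ of at most $M$ sets with VC dimension at most $d$. Our main result is the following.

**Theorem 1.1.** *For $p>1$ and $d\ge1$, with constants depending only on $p$ and $d$,*
$$R_p(n,M,d)\asymp\sqrt n+\min\Big\{n,\frac{L_2(M)}{L_{d+1}(M)}\Big\}.\tag{1.4}$$

So $M$ plays no role when $d=1$. For $d=2$ the extra term is $\log\log M/\log\log\log M$, and each further dimension adds one logarithm to the denominator. The upper bound combines chaining with an induction on $d$. The lower bound comes from identically distributed observations which satisfy much more than (1.3).

**Theorem 1.2.** *Let $p>1$, and let $d\ge2$ and $r\ge1$ be integers. There are a finite probability space $(E,P)$, a class $\mathcal C$ of VC dimension at most $d$, and random variables $Y_1,Y_2,\dots$, each with law $P$, such that*
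$$L_2(|\mathcal C|)\le C_p\,rL_{d-1}(r),\qquad P(A)\le2^{-r}\quad(A\in\mathcal C),$$
*and, for all $n$ and all $f_k\ge0$,*
$$\mathsf E\prod_{k=1}^nf_k(Y_k)\le\prod_{k=1}^n\|f_k\|_{L^p(P)},\tag{1.5}$$
$$\mathsf E\max_{A\in\mathcal C}\sum_{k=1}^n\big(1_A(Y_k)-P(A)\big)\ge\frac14\min\{n,r\}.\tag{1.6}$$
*With probability at least $1-n^2/r$, one member of $\mathcal C$ contains all of $Y_1,\dots,Y_n$. The constant $C_p\ge2$ depends only on $p$.*

For $p=1$, condition (1.5) is equivalent to independence. Hence the distribution-free law of large numbers for VC classes fails, already in dimension two, once this exponent is raised by any fixed amount.

We also treat the two neighbouring hypotheses. The proof of (1.2) needs only the bounded-jump form of Bernstein's inequality,
$$\mathsf Ee^{(N-\lambda)(u)}\le e^{\lambda(u^2)}\quad\text{for }|u|\le1.\tag{1.7}$$
Define $R_B$ as we defined $R_p$, with (1.7) in place of (1.3).

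**Theorem 1.3.** *With constants depending only on $d$,*
$$R_B(n,M,d)\asymp\sqrt n+\min\{n,\log M\}\quad(d\ge2),\qquad R_1(n,M,d)\asymp\sqrt n\quad(d\ge1).$$

The last assertion depends on $N$ being integer-valued. Indeed, if $N$ satisfies (1.3), then the random measure $N/p$ satisfies it with parameter $1$.

The proofs are in Section 2. Section 3 contains the applications to stationary sequences and maximum likelihood estimators.

## 2. Proofs of Theorems 1.1, 1.2 and 1.3

By passing to the atoms generated by $\mathcal C$, we may take $E$ finite. We measure distances between sets by $\lambda(A\triangle A')$. Haussler's packing bound [9], which refines that of Dudley [7], implies the following.

**(H)** If $\lambda(E)\le n$ and $0<\delta\le n$, a class of VC dimension at most $d$ can be partitioned into at most $(Cn/\delta)^d$ cells of diameter at most $\delta$, where $C$ is universal.

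In the next three statements $N$ is any nonnegative random measure with mean $\lambda$, where $\lambda(E)\le n$ and $n\ge1$.

**Lemma 2.1.** *Assume (1.3) with $p=1$. Let $w\ge0$ and $t_j\ge j$ for $1\le j\le k$. If $\mathcal D_j$ consists of at most $e^{wt_j}$ sets of $\lambda$-measure at most $e^{-t_j}$, then*
$$\mathsf E\max_j\max_{D\in\mathcal D_j}N(D)\le w+3.$$

**Proof.** Taking $u=t_j1_D$ gives $\mathsf P(N(D)\ge w+x)\le e^{1-t_j(w+x)}$. For $x\ge1$ these probabilities sum to at most $e\sum_je^{-jx}\le5e^{-x}$. Now integrate in $x$. ∎

**Lemma 2.2.** *Assume (1.7). Let $\mathcal C$ have VC dimension at most $d$, and put $t=3+\log n$. There is a map $\pi:\mathcal C\to\mathcal C$ with at most $e^{\kappa t}$ values, $\kappa=\kappa(d)$, such that $\lambda(A\triangle\pi A)\le e^{-t}$ and*
$$\mathsf E\max_A|N(A)-\lambda(A)|\le C_d\sqrt n+\mathsf E\max_AN(A\triangle\pi A).\tag{2.1}$$

**Proof.** For $m$ functions with $|u|\le1$ and $\lambda(u^2)\le v$, (1.7) and Jensen's inequality give
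$$\mathsf E\max|(N-\lambda)(u)|\le\inf_{0<\theta\le1}\Big(\frac{\log2m}\theta+\theta v\Big)\le2\sqrt{v\log2m}+2\log2m.\tag{2.2}$$
For $0\le j\le j_0=\lceil\log_2(ne^t)\rceil$, apply (H) with $\delta=n2^{-j}$, and let $\sigma_jA$ be a fixed member of the cell containing $A$. Put $\sigma_{-1}A=\emptyset$ and $\pi=\sigma_{j_0}$. There are at most $(C2^j)^{2d}$ functions $u=1_{\sigma_jA}-1_{\sigma_{j-1}A}$, and each has $\lambda(u^2)\le3n2^{-j}$. Summing (2.2) over $j$, we obtain
$$\mathsf E\max_A|(N-\lambda)(\pi A)|\le C_d(\sqrt n+t^2)\le C_d'\sqrt n.$$
Replacing $\pi A$ by $A$ adds at most $N(A\triangle\pi A)+1$. ∎

The main step is to estimate the last term of (2.1).

**Proposition 2.3.** *Assume (1.3) with $p=1$. Let $d,\kappa,J\ge1$ and $t\ge\max\{1,\log n\}$. Let $\mathcal A$ be a union of at most $e^{\kappa t}$ classes, each having VC dimension at most $d$ and at most $\exp(te^J)$ members. If $\lambda(A)\le e^{-t}$ for all $A\in\mathcal A$, then*
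$$\mathsf E\max_{A\in\mathcal A}N(A)\le C(d,\kappa)\frac{J}{L_{d-1}(J)}.$$

**Proof.** We may assume that the classes are disjoint, and we use induction on $d$.

*Step 1: dimension one.* We use the tree structure of such classes (cf. [3]). Take one of the classes, write it as $\{A_1,\dots,A_m\}$, and fix a member $B$. For $x\in E$ put $I_x=\{i:x\in A_i\triangle B\}$. Any two sets $I_x,I_y$ are nested or disjoint, since otherwise $\{x,y\}$ would be shattered. We can therefore renumber the members so that every $I_x$ is an interval. Let $l(x)=\min I_x$, with $\min\emptyset=\infty$.

Going from left to right, split $\{1,\dots,m\}$ into maximal intervals $[i,i']$ for which
$$D=\{x:i<l(x)\le i'\}\quad\text{satisfies}\quad\lambda(D)\le e^{-t}.$$
The sets $\{i<l\le i'+1\}$ are disjoint, and all but the last have measure greater than $e^{-t}$. So there are at most $ne^t+1\le2e^{2t}$ intervals. For $k\in[i,i']$ we have $A_k\subset B\cup A_i\cup D$.

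Over all the classes, these covering sets number at most $e^{(\kappa+4)t}$. Lemma 2.1 gives the bound $3(\kappa+7)$, which proves the case $d=1$.

*Step 2: the chain.* Let $d\ge2$. From now on constants depend only on $d$ and $\kappa$. By (H), there is a constant $a\ge1$ such that for every $s\ge t$ we can fix a partition $\Pi(s)$ of $\mathcal A$ into at most $e^{as}$ cells. Each cell has diameter at most $e^{-s}$ and lies in one of the given classes. Set
$$\rho=e\sqrt J,\qquad t_j=t\rho^j,\qquad k=\lceil J/\log\rho\rceil\le2J/\log\rho.$$
Then $t_k\ge te^J$. Let $\pi_jA$ be a fixed member of the cell of $\Pi(t_j)$ containing $A$.

For $2\le j\le k$, call the cell of $\Pi((a+1)t_j)$ containing $A$ its *fine cell*. Let $I_j(A)$ be the intersection of the members of this cell, and let $D_j(A)$ be their union minus their intersection. Say that $A$ is *open at $j$* if
$$\lambda(D_j(A))>e^{-t_{j-1}}.$$
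Let $j^*\in\{1,\dots,k\}$ be the largest index such that $A$ is open at every $j$ with $2\le j\le j^*$. Then
$$A\subset\pi_1A\ \cup\bigcup_{2\le j\le j^*}(\pi_jA\setminus\pi_{j-1}A)\ \cup\ (A\setminus\pi_{j^*}A).\tag{2.3}$$

*Step 3: the two ends.* By Lemma 2.1, $\mathsf E\max_AN(\pi_1A)\le a\rho+3$. The sets $A\setminus\pi_kA$ number at most $e^{(\kappa+1)t_k}$ and have measure at most $e^{-t_k}$. They therefore contribute at most $\kappa+4$.

If $j^*=j-1<k$, then $A$ is not open at $j$, and
$$A\setminus\pi_{j-1}A\subset\big(I_j(A)\setminus\pi_{j-1}A\big)\cup D_j(A).$$
Both sets on the right have measure at most $e^{-t_{j-1}}$. Each has at most $e^{a(a+2)\rho t_{j-1}}$ possible values. Apply Lemma 2.1 to all $j$ at once. Altogether, the first and last terms of (2.3) contribute at most $C\rho$.

*Step 4: the links.* Fix $2\le j\le k$ and consider only the sets $A$ open at $j$. There are at most $e^{a(a+1)t_j}$ sets $D_j(A)$, and each has probability greater than $e^{-2t_{j-1}}$ under $\lambda/\lambda(E)$. An i.i.d. sample of size greater than $a(a+1)t_je^{2t_{j-1}}$ meets all of them with positive probability. Since $t_{j-1}\ge\rho$, we have $t_j\le t_{j-1}^2$. Hence some deterministic set $V$, with $|V|\le Ce^{4t_{j-1}}$, meets all of them.

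Choose $v(A)\in V\cap D_j(A)$, and give $A$ the label $(\pi_{j-1}A,v(A))$. There are at most $e^{\kappa't_{j-1}}$ labels, where $\kappa'$ is a constant.

Fix a label $(B,v)$. In each cell $\Gamma$ of $\Pi(t_j)$ which contains a set with this label, select one such set $A_\Gamma$. Select also $A_\Gamma'$ in the fine cell of $A_\Gamma$ with $v\in A_\Gamma\triangle A_\Gamma'$. All these sets belong to the same given class as $B$. Put
$$U=\bigcup_\Gamma(A_\Gamma\triangle A'_\Gamma).$$
Then $v\in U$ and $\lambda(U)\le e^{at_j}e^{-(a+1)t_j}=e^{-t_j}$.

We claim that the class $\{A_\Gamma\setminus(U\cup B)\}_\Gamma$ has VC dimension at most $d-1$. The argument is the one in the inductive proof of the Sauer–Shelah lemma. A set $S$ shattered by this class is disjoint from $U\cup B$. The sets $A_\Gamma$ and $A'_\Gamma$ agree on $S$ and differ at $v$. Hence the given class shatters $S\cup\{v\}$, which proves the claim.

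If $A\in\Gamma$ has the label $(B,v)$, then
$$\pi_jA\setminus\pi_{j-1}A\subset(\pi_jA\setminus A_\Gamma)\ \cup\ U\ \cup\ \big(A_\Gamma\setminus(U\cup B)\big).\tag{2.4}$$
The first two sets on the right are determined by the label and by $\Gamma$, and have measure at most $e^{-t_j}$. By Lemma 2.1 they contribute at most $C$.

The third set has measure at most $e^{-t_{j-1}}$, because $B=\pi_{j-1}A_\Gamma$. It ranges over a union of at most $e^{\kappa't_{j-1}}$ classes, each of VC dimension at most $d-1$ and size at most $e^{a\rho t_{j-1}}$. We apply the induction hypothesis with $t_{j-1}$, $\kappa'$ and $J'=\log(a\rho)$. Since $J'\ge L_1(J)/2$, we have $L_{d-2}(J')\ge L_{d-1}(J)/2$. Thus
$$\mathsf E\max_{A\text{ open at }j}N(\pi_jA\setminus\pi_{j-1}A)\le C\frac{J'}{L_{d-2}(J')}\le C'\frac{\log\rho}{L_{d-1}(J)}.$$
Summing over $j$ and using Step 3, we find
$$\mathsf E\max_AN(A)\le C\sqrt J+\frac{CJ}{L_{d-1}(J)}.$$
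Since $L_{d-1}(J)\le\sqrt J$ for $d\ge2$, the induction is complete. ∎

**Proof of Theorem 1.1.** Replace $(N,\lambda)$ by $(N/p,\lambda/p)$. Then (1.3) holds with parameter $1$, and so does (1.7), because $e^u-1-u\le u^2$ for $|u|\le1$. Apply Lemma 2.2. Symmetric difference with a fixed set preserves VC dimension, so Proposition 2.3 applies to $\{A\triangle\pi A\}$ with $J=L_2(M)$. Together with the trivial bound $R_p\le2n$, this gives the upper bound in (1.4).

Independent fair coins and a single set show that $R_p\ge\sqrt n/C$. This settles the case $d=1$. For $d\ge2$, put
$$r=\Big\lfloor\frac{J}{C_pL_{d-1}(J)}\Big\rfloor.$$
If $r=0$, the second term of (1.4) is at most $C_p$ and we are done. Otherwise the class in Theorem 1.2 has at most $M$ members. Taking $f_k=e^u$ in (1.5) and using $x\le e^{x-1}$ shows that $N=\sum_{k\le n}\varepsilon_{Y_k}$ satisfies (1.3). Now (1.6) completes the proof. ∎

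**Proof of Theorem 1.2.** We may assume $p\le2$. Write $p'=p/(p-1)$.

*Step 1: sharing one bit.* We use the inner product encoding, familiar from randomness extraction [4] and leakage-resilient storage [5]. Choose an integer $m\ge1$ with $2^{-m/p'}\le p-1$. Give $F=\mathbb F_2^m\times\mathbb F_2$ its uniform probability, and define
$$H\big((x,\sigma),(y,\tau)\big)=(-1)^{x\cdot y+\sigma+\tau}.$$
To *share* a bit $s$ means to draw $(\alpha,\alpha')\in F^2$ with density $1+(-1)^sH$. Each share is uniform whatever $s$ is, and the two together determine $s$. We claim that for $f,g\ge0$ and either value of $s$,
$$\mathsf Ef(\alpha)g(\alpha')\le\|f\|_p\|g\|_p.\tag{2.5}$$

The operator with kernel $H$ has norm $1$ from $L^1$ to $L^\infty$, and norm $2^{-m/2}$ on $L^2$ by Parseval's identity. By the Riesz–Thorin theorem, its norm from $L^p$ to $L^{p'}$ is at most $2^{-m/p'}\le p-1$. The rows and columns of $H$ have mean zero. Writing $\bar f,\bar g$ for the means, we get
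$$\mathsf Ef(\alpha)g(\alpha')\le\bar f\bar g+(p-1)\|f-\bar f\|_p\|g-\bar g\|_p.$$
The convexity inequality of Ricard and Xu [14] states in particular that
$$\bar f^2+(p-1)\|f-\bar f\|_p^2\le\|f\|_p^2,\qquad1<p\le2.$$
Thus (2.5) follows from the Cauchy–Schwarz inequality.

*Step 2: the construction.* Put $b=3L_{d-2}(r)$. Call a triple $(j,i,k)$ *linked* if
$$1\le j<i<k\le r\quad\text{and}\quad k-i<b^{\,i-j}.$$
We build random binary strings $v_1,\dots,v_r$. At the start, each consists of $r$ independent fair bits. We then carry out rounds $j=1,\dots,r$. In round $j$ we go, in a fixed order, through all linked triples $(j,i,k)$ and all bits of $v_j$. Each time we share the bit using fresh randomness, and append one share to $v_i$ and the other to $v_k$.

The string $v_j$ is complete before round $j$ begins. Each $v_i$ has a deterministic length $\ell_i$ and is uniformly distributed. If $(j,i,k)$ is linked, then $v_i$ and $v_k$ determine $v_j$.

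For nonnegative functions $g_i$, with norms taken under the uniform laws,
$$\mathsf E\prod_{i=1}^rg_i(v_i)\le\prod_{i=1}^r\|g_i\|_p.\tag{2.6}$$
This follows by an induction like that for Finner's inequality [8]. Condition on everything before the last sharing operation and apply (2.5). This replaces two of the functions by their $L^p$ norms in the last share. The new functions depend only on their own shortened strings, and their full $L^p$ norms are unchanged. Undo all the operations in this way. The initial strings are independent, so (2.6) follows.

Let $E=\bigcup_i\{i\}\times\{0,1\}^{\ell_i}$, and call $i$ the *level* of a point $(i,z)$. Under $P$, the level is uniform, and so is the string given the level. Let $\mathcal C$ consist of all possible values of the random set
$$A^*=\{(i,v_i):1\le i\le r\}.$$
Every member has probability $r^{-1}\sum_i2^{-\ell_i}\le2^{-r}$.

*Step 3: size and dimension.* Given $j<i$, at most $b^{i-j}+(i-j)\le2b^{i-j}$ linked triples begin with $j$ and contain $i$. Hence
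$$\ell_i\le r+2(m+1)\sum_{j<i}b^{i-j}\ell_j.$$
Put $\beta=(4m+5)b$, so that $2(m+1)\sum_{s\ge1}(b/\beta)^s=1/2$. By induction, $\ell_i\le r\beta^i$. Thus $\log_2|\mathcal C|\le2r\beta^r$, and $L_2(|\mathcal C|)\le C_prL_{d-1}(r)$.

Suppose that $d+1$ points are shattered. They lie in one member, so their levels are distinct, say $s_1<\dots<s_{d+1}$. For $2\le i\le d$, the triple $(s_1,s_i,s_{i+1})$ cannot be linked. If it were, every member containing the upper two points would contain the lowest one. Therefore
$$s_{i+1}-s_1\ge s_{i+1}-s_i\ge b^{\,s_i-s_1}.$$
It follows that $s_3-s_1\ge b\ge L_{d-2}(r)$. After $d-2$ further exponentiations we get $s_{d+1}-s_1\ge r$, which is impossible. So $\mathcal C$ has VC dimension at most $d$.

*Step 4: the observations.* Let $\iota_1,\iota_2,\dots$ be i.i.d. uniform levels, independent of the strings. Put $Y_k=(\iota_k,v_{\iota_k})$ if the level $\iota_k$ has not occurred before. Otherwise let $Y_k$ have level $\iota_k$ and a fresh uniform string. Each $Y_k$ has law $P$.

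Given the levels, (2.6) bounds the conditional mean of $\prod_kf_k(Y_k)$ by $\prod_k\|f_k(\iota_k,\cdot)\|_p$. Averaging over the independent levels and using Jensen's inequality gives (1.5).

Let $G_k$ be the event that the level $\iota_k$ is new. Then
$$\mathsf E\sum_{k\le n}\big(1_{A^*}(Y_k)-P(A^*)\big)=\sum_{k\le n}\mathsf E\big[1_{G_k}(1-2^{-\ell_{\iota_k}})\big]\ge\frac r2\big(1-e^{-n/r}\big)\ge\frac14\min\{n,r\}.$$
Finally, the first $n$ levels are distinct with probability at least $1-n^2/r$, and in that case $A^*$ contains all $n$ observations. ∎

**Proof of Theorem 1.3.** The lower bound $\sqrt n/C$ again comes from fair coins. The upper bound for $R_B$ follows from (2.1), (2.2) and $R_B\le2n$.

For the remaining lower bound on $R_B$ we use the lines of a finite plane, a classical source of examples in VC theory [2]. Let $1\le r\le n$, and let $q$ be the smallest prime exceeding $2re^{2r+4}$. The lines of $\mathbb F_q^2$ have VC dimension at most $2$ and number at most $e^{Cr}$. Let $P$ be uniform on the plane. Choose a uniformly random line $\ell$, draw $r$ points independently from its uniform law $P_\ell$, and add $n-r$ independent points with law $P$.

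For $|u|\le1$, put $\xi=P_\ell(e^u)/P(e^u)$. Then $\mathsf E\xi=1$ and $\xi\le e^2$. Two points drawn from $\ell$ coincide with probability $1/q$, and otherwise form a uniform pair of distinct points. Hence $\operatorname{Var}\xi\le e^4P(u^2)/q$. Taylor's formula gives
$$\mathsf E\xi^r\le1+\tfrac12r^2e^{2r}\operatorname{Var}\xi\le1+\tfrac r4P(u^2).$$
Since $\mathsf Ee^{N(u)}=P(e^u)^n\,\mathsf E\xi^r$ and $e^u\le1+u+\frac34u^2$, condition (1.7) holds. Also $\mathsf E(N-\lambda)(\ell)=r(1-1/q)$. Take $r=\min\{n,\lfloor C^{-1}\log M\rfloor\}$. If this is zero, the term $\sqrt n$ already suffices.

It remains to bound $R_1$ from above. Take $t,\kappa,\pi$ from Lemma 2.2, put $\mathcal A=\{A\triangle\pi A\}$, and discard the points with $\lambda_x=\lambda(\{x\})=0$. Let $(m_x)$ be nonnegative integers with sum $k$, supported in a member of $\mathcal A$. Apply (1.3) with $u(x)=\log(m_x/\lambda_x)\ge0$ on the support and $u=0$ elsewhere. This gives
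$$\mathsf P\big(N(\{x\})\ge m_x\text{ for all }x\big)\le e^k\prod_x\frac{\lambda_x^{m_x}}{m_x!}.$$
Since $N$ is integer-valued, summing over $(m_x)$ yields
$$\mathsf P\Big(\max_{A\in\mathcal A}N(A)\ge k\Big)\le\frac{(en)^k}{k!}\,\alpha_k,$$
where $\alpha_k$ is the probability that $k$ i.i.d. points with law $\lambda/n$ lie in a common member of $\mathcal A$.

We bound $\alpha_k$ by double sampling, as in [10]. A further $8n$ points miss a given member with probability at least $1/2$. By the Sauer–Shelah lemma, $\mathcal A$ has at most $e^{\kappa t}(8n+k+1)^d$ traces on the combined sample. Exchangeability then gives
$$\frac{\alpha_k}2\le e^{\kappa t}(8n+k+1)^d\binom{8n+k}k^{-1}.$$
Hence $\mathsf P(\max_{\mathcal A}N(A)\ge k)\le2e^{\kappa t}(8n+k+1)^d(e/8)^k$. So $\mathsf E\max_{\mathcal A}N(A)\le C_dt$, and (2.1) finishes the proof. ∎

**Remark 2.4.** The upper bounds also hold for $M$ integrands $\psi:E\to[0,1]$, provided that for each fixed $s$ the sets $\{\psi>s\}$ have VC dimension at most $d$. It suffices to integrate over $s$. In the other direction, $C_p$ in Theorem 1.2 does not depend on $d$. So a deviation of order $\min\{n,\log\log M\}$ is attained as soon as $d\ge2$ and $L_{d+1}(M)=1$. We have not determined how the constants in (1.4) depend on $d$.

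## 3. Applications

We first consider empirical processes of stationary sequences. Let $P_n$ be the empirical measure of $Y_1,\dots,Y_n$. Adams and Nobel [1] proved that $P_n$ converges uniformly over every countable VC class for every stationary ergodic sequence. Under (1.5), each single set satisfies Hoeffding's inequality with its exponent divided by $p$. Even so, no uniform rate follows.

**Theorem 3.1.** *Let $p>1$, and let $\epsilon_n>0$ tend to $0$. There are a countable probability space $(E,P)$, a countable class $\mathcal C$ of VC dimension at most $2$, and a stationary ergodic sequence with marginal $P$ which satisfies (1.5) for all $n$, such that*
$$\mathsf P\Big(\sup_{A\in\mathcal C}(P_n-P)(A)\ge\epsilon_n\Big)\to1.$$

**Proof.** Put $q_c=3\cdot4^{-c}$ for $c\ge1$. Choose integers $n_0<n_1<\cdots$ such that $n_{c-1}q_c\ge c$, and $\epsilon_n\le q_c/32$ for all $n>n_{c-1}$. Take disjoint systems $(E_c,P^{(c)},\mathcal C_c)$ from the proof of Theorem 1.2, with $d=2$ and $r_c=n_c^4$. Set
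$$E=\bigcup_cE_c,\qquad P=\sum_cq_cP^{(c)},\qquad\mathcal C=\bigcup_c\mathcal C_c.$$
For $d=2$ every triple is linked. So among any three points of a member of $\mathcal C$, the upper two force the lowest, and $\mathcal C$ has VC dimension at most $2$.

Independently for each $k\in\mathbb Z$, draw a type $c$ with probability $q_c$, and then a uniform level in $\{1,\dots,r_c\}$. For each $c$, cut $\mathbb Z$ into *$c$-blocks* by independent cuts, made with probability $n_c^{-2}$ between consecutive integers. Give each $c$-block an independent copy of the strings $(v_i)$ of system $c$.

Suppose that $k$ has type $c$ and level $i$. If $k$ is the first such time in its $c$-block, let $Y_k=(i,v_i)\in E_c$, using the strings of that block. Otherwise use a fresh uniform string. This sequence is a shift-equivariant function of an i.i.d. sequence, since we may attach a copy of the strings to every site and use the copy at the first site of each block. It is therefore stationary and ergodic. Conditioning on the types, levels and cuts gives (1.5), as in Step 4 of the proof of Theorem 1.2.

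Now let $n_{c-1}<n\le n_c$. The probability of a $c$-cut inside $[1,n]$ is at most $1/n_c$. The probability that some $k\in[1,n]$ of type $c$ repeats an earlier type and level in its block is at most $n\cdot n_c^2/r_c\le1/n_c$. So, with probability tending to one, a single $A^*\in\mathcal C_c$ contains all the observations of type $c$. Their number is $(1+o_{\mathsf P}(1))nq_c$, because $nq_c\to\infty$. Since $P(A^*)\le q_c2^{-r_c}$, the theorem follows. ∎

We turn to maximum likelihood estimation. For a family $\mathcal F$ of densities with respect to $P_0$, let $\hat f_n$ maximize $P_n(\log f)$ over $\mathcal F$. Write $h^2(f,1)=\frac12P_0((\sqrt f-1)^2)$ for the squared Hellinger distance to the true density. The rate stated in [19] for i.i.d. samples is $h^2=O_{\mathsf P}(n^{-1/2})$, when the root likelihood ratios satisfy Bernstein's condition and have finite $\gamma_2$ in $L^2$ and finite $\gamma_1$ in $L^1$.

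**Theorem 3.2.** *Let $p>1$, and let $\epsilon_n>0$ tend to $0$. There are a law $P_0$ and a countable family $\mathcal F\ni1$ of densities, with values in $[1/4,3]$, for which $\hat f_n$ always exists and the following hold.*

*(i) The class $\{\sqrt f-1:f\in\mathcal F\}$ has finite $\gamma_2$ in $L^2(P_0)$ and finite $\gamma_1$ in $L^1(P_0)$. For i.i.d. samples from $P_0$, $\mathsf Eh^2(\hat f_n,1)\le C/\sqrt n$.*

*(ii) For some stationary ergodic sequence with marginal $P_0$ which satisfies (1.5) for all $n$,*
$$\mathsf P\big(h^2(\hat f_n,1)\ge\epsilon_n\big)\to1.$$

**Proof.** Attach independent fair signs $\sigma_k$ to the sequence in Theorem 3.1, and let $P_0$ be the law of $(Y_1,\sigma_1)$. The new sequence is stationary and ergodic, and conditioning on the signs shows that it satisfies (1.5). Put $\theta_c=\sqrt{q_c}/2$. Let $\mathcal F$ consist of $1$ and the densities
$$f_A(x,\sigma)=(1+\theta_c\sigma)\frac{1+1_A(x)}{1+P(A)},\qquad A\in\mathcal C_c,\quad c\ge1.$$
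Each $\mathcal C_c$ is finite, and for a fixed sample $\max_{A\in\mathcal C_c}P_n(\log f_A)\to0$ as $c\to\infty$. Hence a maximizer exists.

The value of $\sqrt{f_A}$ is a Lipschitz function of $\theta_c$, $P(A)$ and $1_A(x)$. By (H), the covering numbers of $\{\sqrt f\}$ in $L^2(Q)$ are therefore polynomial, uniformly over probability measures $Q$. So both functionals are finite. Since $\log x\le x-1$ and $P_n(\log\hat f_n)\ge0$, we have
$$h^2(\hat f_n,1)\le(P_n-P_0)\big(\hat f_n^{1/2}\big).$$
The uniform entropy bound [17, Theorem 2.14.1] now gives (i).

For (ii), let $n_{c-1}<n\le n_c$, and let $A^*$ be as in the preceding proof. Note that $\theta_c|\sum_{k\le n}\sigma_k|=o_{\mathsf P}(nq_c)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$P_n(\log f_{A^*})\ge\big(\log2-\tfrac14+o_{\mathsf P}(1)\big)q_c.$$
The observations of type greater than $c$ number $(\frac13+o_{\mathsf P}(1))nq_c$. Hence
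$$\sup_{c'>c}\ \max_{A\in\mathcal C_{c'}}P_n(\log f_A)\le\big(\tfrac13\log2+o_{\mathsf P}(1)\big)q_c.$$
Since $\log2-\frac14>\frac13\log2$, with probability tending to one $\hat f_n=f_A$ for some $A\in\mathcal C_{c'}$ with $c'\le c$. Passing to the marginal law of the sign, we conclude that
$$h^2(\hat f_n,1)\ge1-\tfrac12\big(\sqrt{1+\theta_{c'}}+\sqrt{1-\theta_{c'}}\big)\ge\frac{\theta_c^2}8=\frac{q_c}{32}\ge\epsilon_n.\qquad∎$$

**Remark 3.3.** An extension to stationary samples is proposed at the end of [19]. Theorem 3.2 shows that, for the marginal likelihood, such an extension needs more than (1.3) and entropy conditions in $L^1$ and $L^2$. It makes no claim about conditional likelihoods. Our examples are centered at their means, and their exponential inequalities concern deterministic integrands only.

## References

[1] T. M. Adams, A. B. Nobel, Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling, *Ann. Probab.* 38 (2010).

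[2] N. Alon, D. Haussler, E. Welzl, Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension, *Proc. 3rd Symposium on Computational Geometry* (1987).

[3] S. Ben-David, 2 notes on classes with Vapnik–Chervonenkis dimension 1, arXiv preprint (2015).

[4] B. Chor, O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.* 17 (1988).

[5] F. Davì, S. Dziembowski, D. Venturi, Leakage-resilient storage, *Security and Cryptography for Networks* (2010).

[6] S. Dirksen, Tail bounds via generic chaining, *Electron. J. Probab.* 20 (2015).

[7] R. M. Dudley, Central limit theorems for empirical measures, *Ann. Probab.* 6 (1978).

[8] H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.* 20 (1992).

[9] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995).

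[10] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[11] X. Hu, H. Wang, Failure of convex-hull bounds under log-convex tails, arXiv:2607.00538 (2026).

[12] S. Mendelson, Upper bounds on product and multiplier empirical processes, *Stochastic Process. Appl.* 126 (2016).

[13] J. Park, H. T. Pham, On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes, *Ann. of Math.* 199 (2024).

[14] É. Ricard, Q. Xu, A noncommutative martingale convexity inequality, *Ann. Probab.* 44 (2016).

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.

[16] S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.* 23 (1995).

[17] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

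[18] R. van Handel, On the subgaussian comparison theorem, arXiv:2512.18588 (2025).

[19] H. Wang, Z. Lin, Z. Su, On Bernstein type inequalities for stochastic integrals of multivariate point processes, arXiv preprint, version of March 2017.

[20] J. A. Wellner, The Bennett–Orlicz norm, *Sankhyā A* 79 (2017).
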